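# REWEIGHTED PRIORITIZED Q-LEARNING DESCENDS A FIXED OBJECTIVE ABOVE A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning with function approximation is not in general a gradient method, and it can diverge. We determine when this can be repaired by reweighting its samples. Consider a finite MDP with discount $\gamma$ and a full-support data distribution with one-step coverage constant $C$. Give each state–action pair the priority $|\delta|^{p-2}$, where $\delta$ is its Bellman error and $p\ge2$, and allow a further weight in $[1,K]$. Let $\gamma_p=\gamma C^{1/p}$ and $K^*=((1+\gamma_p)/(1-\gamma_p))^p$, with $K^*=\infty$ if $\gamma_p\ge1$. Our main result is that, for $K>K^*$, model-dependent weights make the mean update the exact negative gradient of one fixed objective, for every continuously differentiable approximator. The objective is within constant factors of the $p$th power of the $\ell_p$ distance to the optimal values. The threshold is sharp: for $C\ge2$ and $K<K^*$, there are a two-action MDP and a smooth approximator on which the mean update diverges under every choice of weights. For finite $K\ge K^*$, stability needs no model. It suffices to use momentum and give weight $K$ to the samples that oppose it. We prove high-probability finite-sample guarantees for this rule, assuming independent sampling, unbiased estimates of the prioritized error, small steps, and derivative and variance bounds. The threshold does not depend on the number of states, but with two or more actions it is exponential in the horizon.

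## 1 INTRODUCTION

Q-learning (Watkins & Dayan 1992) moves each action-value estimate toward a target computed from other estimates. With function approximation, the update differentiates the estimate and holds the target fixed. Such semi-gradient updates generally have no objective function (Barnard 1993). They can diverge off-policy with linear features (Baird 1995), and even on-policy with a nonlinear approximator (Tsitsiklis & Van Roy 1997).

Sharifnassab & Sutton (2026) showed that tabular policy evaluation nevertheless has a measure of progress. Each nonzero expected one-state TD update lowers the stationary-weighted absolute Bellman error. They ask whether this property, or a relaxation of their trust-region interpretation, survives function approximation, and they leave control open. Both extensions face an obstacle. Shared parameters move some estimates against their Bellman errors. In addition, the Bellman optimality operator can expand the weighted $\ell_1$ norm on which their argument rests.

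In this paper, we show that reweighting the samples overcomes both obstacles, and we find how much reweighting is needed. Let $\mu$ be a full-support distribution on the state–action pairs $x$ of a finite MDP. Let $q_\theta$ be an approximator with Bellman error $\delta_\theta$. We study the mean update

$$g_w(\theta)\stackrel{\rm def}{=}\sum_x\mu(x)\,w(x)\,|\delta_\theta(x)|^{p-2}\;\delta_\theta(x)\nabla q_\theta(x),\qquad 1\le w(x)\le K. \tag{1}$$

Ordinary Q-learning has $p=2$ and $K=1$. The factor $|\delta_\theta|^{p-2}$ is a replay priority in the sense of Schaul et al. (2016), computed here from the expected TD error. All our results concern the threshold

$$K^*\stackrel{\rm def}{=}\left(\frac{1+\gamma_p}{1-\gamma_p}\right)^{p},\qquad \gamma_p\stackrel{\rm def}{=}\gamma\,C^{1/p}, \tag{2}$$

with $K^*=\infty$ when $\gamma_p\ge1$. The coverage constant $C$ is defined in Section 2. If $\mu$ is stationary for a behavior policy, $C$ can be taken to be the reciprocal of the smallest action probability.

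Our main result is a gradient representation for control (Theorem 1). For $K>K^*$, there are an objective $J$ and a weighting rule such that $g_w(\theta)=-\nabla_\theta J(q_\theta)$ for every continuously differentiable approximator. Both depend on the MDP and on $\mu$, but not on the approximator. We assume no reversibility, realizability, or Bellman completeness. Since $\gamma_p<1$ for large $p$, the result applies to every finite discounted MDP.

The threshold cannot be lowered (Theorem 2). For $C\ge2$ and $K<K^*$, we construct a problem on which the mean update diverges for all weights in $[1,K]$, even weights chosen with knowledge of the approximator. A weight range that works for all MDPs therefore exists exactly when $p>\ln C/\ln(1/\gamma)$. Without prioritization there is no such range, already for two equally likely actions and $\gamma\ge1/\sqrt2$.

The objective is useful even to an algorithm that cannot compute it. Section 5 gives a model-free rule that compares each sample with the current momentum. Under independent sampling and the regularity, noise, and step-size conditions stated there, the rule is stable with high probability for every finite $K\ge K^*$ (Theorem 3).

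## 2 BACKGROUND AND NOTATION

Let $\mathcal X=\mathcal S\times\mathcal A$ be the set of state–action pairs of a finite MDP with mean rewards $r$, transition probabilities $P$, and discount $\gamma\in(0,1)$. For $q\in\mathbb R^{\mathcal X}$, define

$$Tq(x)=r(x)+\gamma\sum_{s'}P(s'|x)\max_{a'}q(s',a'),\qquad \delta_q=Tq-q. \tag{3}$$

The optimal value function $q^*$ is the unique fixed point of $T$.

**Coverage.** Fix a distribution $\mu>0$ on $\mathcal X$, and write $\|u\|_k^k=\sum_x\mu(x)|u(x)|^k$ for $k\ge1$. A *coverage constant* is a number $C$ such that

$$\sum_x\mu(x)P(s'|x)\le C\,\mu(s',a')\qquad\text{for all }(s',a'). \tag{4}$$

Summing over $(s',a')$ shows that $C\ge|\mathcal A|$. If $\mu(s,a)=d(s)\pi_b(a|s)$, with $d$ stationary for the policy $\pi_b$, then $C=1/\min_{s,a}\pi_b(a|s)$ is a coverage constant.

By Jensen's inequality, $|Tq-Tq'|^k(x)\le\gamma^k\sum_{s'}P(s'|x)\sum_{a'}|q-q'|^k(s',a')$. Together with (4) and the usual contraction property, this gives

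$$\|Tq-Tq'\|_\infty\le\gamma\|q-q'\|_\infty,\qquad \|Tq-Tq'\|_k\le\gamma C^{1/k}\|q-q'\|_k. \tag{5}$$

In particular, $\|q-q^*\|_p\le\|\delta_q\|_p/(1-\gamma_p)$ when $\gamma_p<1$.

Our positive results use the operator only through (5). They therefore remain valid if the maximum in (3) is replaced by any function that is nonexpansive in the maximum norm, as in Littman & Szepesvári (1996). This covers off-policy evaluation, soft Q-learning, and minimax Q-learning.

**Prioritized updates.** Fix $p\ge2$ and $1\le K<\infty$, and write

$$\psi(z)=|z|^{p-2}z,\qquad \chi(z)=\min\{z,Kz\},\qquad \kappa=K^{1/p}.$$

An approximator is a continuously differentiable map $\theta\mapsto q_\theta$ from $\mathbb R^d$ to $\mathbb R^{\mathcal X}$. We abbreviate $\delta_{q_\theta}$ to $\delta_\theta$. Norms on parameters are Euclidean. The available mean updates form the compact convex set

$$G(\theta)=\{g_w(\theta):w\in[1,K]^{\mathcal X}\}.$$

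Their smallest inner product with a direction $m\in\mathbb R^d$ is

$$\Gamma(\theta,m)\stackrel{\rm def}{=}\min_{g\in G(\theta)}g^\top m=\sum_x\mu(x)\,\chi\big(\psi(\delta_\theta(x))\,\nabla q_\theta(x)^\top m\big). \tag{6}$$

## 3 DESCENT UNDER PRIORITIZED REPLAY

Our first theorem is a statement about value vectors. The chain rule then transfers it to every approximator.

**Theorem 1 (Gradient Representation).** *Let $K>K^*$. There is a continuously differentiable function $J:\mathbb R^{\mathcal X}\to\mathbb R$ such that, for every $q$, some weights $w_q\in[1,K]^{\mathcal X}$ satisfy*

$$-\frac{\partial J}{\partial q(x)}=\mu(x)\,w_q(x)\,\psi(\delta_q(x))\qquad\text{for all }x. \tag{7}$$

*Moreover, with $c=\frac1p\big(\frac{2\kappa}{\kappa+1}\big)^{p-1}$,*

$$c\,\|q-q^*\|_p^p\;\le\;J(q)\;\le\;\kappa\,c\,\|q-q^*\|_p^p. \tag{8}$$

We construct $J$ as the absolute Bellman error of a larger problem. That problem has one value vector for each trust-region radius $\rho\ge0$, constrained to lie within $\rho$ of $q$. The vector at radius $\rho$ bootstraps from the vector at radius $C^{1/p}\rho$. This change of scale makes the backup a contraction in a weighted $\ell_1$ norm, even when $T$ is not.

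**The enlarged problem.** We may assume $C>1$, because a slight increase in $C$ preserves $K>K^*$. Set

$$\ell=C^{1/p}>1,\qquad \lambda=\frac{\kappa-1}{\kappa+1}\in(\gamma_p,1).$$

Choose $b>0$ so small that $\zeta=\gamma b/(1-\gamma_p)<1$ and

$$\gamma_p+\gamma b\le\lambda,\qquad \frac{1-\gamma_p}{(1+\zeta)^{p-1}}\ge1-\lambda,\qquad \frac{1+\gamma_p}{(1-\zeta)^{p-1}}\le1+\lambda. \tag{9}$$

To remove the corners of the maximum, let $T_\tau q=\mathbb E[T(q+\tau U)]$, where $U$ has a smooth density supported in $[-1,1]^{\mathcal X}$. Then $T_0=T$, and $T_\tau$ is smooth for $\tau>0$. Each $T_\tau$ satisfies (5), and $\|T_\tau q-T_{\tau'}q\|_\infty\le\gamma|\tau-\tau'|$. The smoothing is used only to build $J$; the Bellman error in (7) is that of $T$ itself.

A *curve* is a continuous map $f:[0,\infty)\to\mathbb R^{\mathcal X}$, with components $f(\rho,x)$. Lipschitz constants of curves refer to the maximum norm. Define

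$$(\mathcal Tf)(\rho)=T_{b\rho}\big(f(\ell\rho)\big),\qquad \|f\|_*=\int_0^\infty\|f(\rho)\|_1\,(p-1)\rho^{p-2}\,d\rho.$$

Using (5) with $k=1$ and changing variables gives

$$\|\mathcal Tf-\mathcal Tf'\|_*\le\gamma C\,\ell^{-(p-1)}\|f-f'\|_*=\gamma_p\|f-f'\|_*. \tag{10}$$

Finally, let $\Pi_q$ clip each component $f(\rho,x)$ to the interval $[q(x)-\rho,\,q(x)+\rho]$.

**Lemma 1 (Trust-region curves).**

*(i) There is a $\zeta$-Lipschitz curve $f^*$ with $f^*(0)=q^*$ and $\mathcal Tf^*=f^*$.*

*(ii) For each $q$, there is a unique $1$-Lipschitz curve $f_q$ with $f_q=\Pi_q\mathcal Tf_q$. It agrees with $f^*$ at all radii $\rho\ge\|q-q^*\|_\infty/(1-\zeta)$.*

*(iii) Let $y_q=\mathcal Tf_q$. For each $x$, there is a number $\nu(x)=\nu_q(x)$ such that*

$$|\delta_q(x)-\nu(x)|\le\lambda|\nu(x)|, \tag{11}$$

$$\operatorname{sign}(\nu(x))\big(y_q(\rho,x)-q(x)\big)>\rho\ \text{ if }\rho<|\nu(x)|,\qquad |y_q(\rho,x)-q(x)|<\rho\ \text{ if }\rho>|\nu(x)|. \tag{12}$$

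*Proof.* The $z$-Lipschitz curves with a given starting point form a complete space under the metric $\sup_{\rho>0}\|f(\rho)-f'(\rho)\|_\infty/\rho$. In this metric, $\mathcal T$ contracts by the factor $\gamma\ell=\gamma_p$, and $\Pi_q$ is nonexpansive. If $f$ is $z$-Lipschitz, then $\mathcal Tf$ is $(\gamma_pz+\gamma b)$-Lipschitz.

Since $\gamma_p\zeta+\gamma b=\zeta$, the map $\mathcal T$ preserves the $\zeta$-Lipschitz curves that start at $q^*$. This proves (i).

Clipping takes the median of $q(x)-\rho$, $q(x)+\rho$, and its argument. By (9), $\Pi_q\mathcal T$ therefore preserves the $1$-Lipschitz curves that start at $q$, and it has a unique fixed point among them. Let $R=\|q-q^*\|_\infty/(1-\zeta)$. For $\rho\ge R$, we have $\|f^*(\rho)-q\|_\infty\le\rho$. Hence both $f^*$ and $f_q$ solve $f=\Pi_q\mathcal Tf$ on $[R,\infty)$. This interval is preserved by $\rho\mapsto\ell\rho$, so the contraction estimate applies on it and the two curves coincide there. This proves (ii).

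The function $h(\rho)=y_q(\rho,x)-q(x)$ is $\lambda$-Lipschitz, and $h(0)=\delta_q(x)$. Let $\nu(x)$ be the fixed point of the contraction $z\mapsto h(|z|)$ on $\mathbb R$. Then

$$|h(\rho)-\nu(x)|\le\lambda\,\big|\rho-|\nu(x)|\big|.$$

Taking $\rho=0$ gives (11). Since $\lambda<1$, the same inequality gives both parts of (12). □

Thus the trust-region constraint at $x$ binds up to the radius $|\nu(x)|$, which is comparable to $|\delta_q(x)|$. Up to scale, our objective is the absolute Bellman error that remains:

$$J_0(q)\stackrel{\rm def}{=}\|y_q-f_q\|_*=\sum_x\mu(x)\int_0^\infty\big(|y_q(\rho,x)-q(x)|-\rho\big)_+\,(p-1)\rho^{p-2}\,d\rho. \tag{13}$$

**Lemma 2 (Value of the objective).** *For every $q$,*

$$(1-\lambda)\|q-q^*\|_p^p\le p\,J_0(q)\le(1+\lambda)\|q-q^*\|_p^p.$$

*Proof.* If $\Pi$ clips real numbers to an interval, then both $\Pi$ and $I-\Pi$ are nondecreasing. Hence

$$|(u-\Pi u)-(v-\Pi v)|+|\Pi u-\Pi v|=|u-v|.$$

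Apply this componentwise to $y_q$ and $f^*$, and write $f^0=\Pi_qf^*$. Integrating and using (10) gives

$$\|(y_q-f_q)-(f^*-f^0)\|_*+\|f_q-f^0\|_*=\|\mathcal Tf_q-\mathcal Tf^*\|_*\le\gamma_p\|f_q-f^0\|_*+\gamma_p\|f^0-f^*\|_*.$$

All these norms are finite, because the differences vanish at large radii. It follows that $J_0(q)$ lies between $1-\gamma_p$ and $1+\gamma_p$ times $\|f^*-f^0\|_*$.

Let $e=|q(x)-q^*(x)|$. By Lemma 1(i),

$$\big(e-(1+\zeta)\rho\big)_+\le|f^*-f^0|(\rho,x)\le\big(e-(1-\zeta)\rho\big)_+.$$

For $z>0$, we have $\int_0^\infty(e-z\rho)_+(p-1)\rho^{p-2}d\rho=e^p/(pz^{p-1})$. The claim now follows from (9). □

**Lemma 3 (Gradient of the objective).** *The function $J_0$ is continuously differentiable. For each $q$ and $x_0$, there is $\vartheta\in[-\gamma_p,\gamma_p]$ such that*

$$-\frac{\partial J_0}{\partial q(x_0)}=(1+\vartheta)\,\mu(x_0)\,\psi(\nu(x_0)).$$

*Proof.* Write $\partial$ for $\partial/\partial q(x_0)$. Appendix A shows that $J_0$ is continuously differentiable and that (13) may be differentiated under the integral. It also shows that $\partial f_q$ and $\partial y_q$ exist at all but countably many radii, are bounded, and vanish at large radii. The calculation in (10), applied to these derivatives, gives

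$$\|\partial y_q\|_*\le\gamma_p\|\partial f_q\|_*<\infty. \tag{14}$$

Let $\mathcal B=\{(\rho,x):\rho<|\nu(x)|\}$ be the set on which the constraint binds. By (12), on $\mathcal B$ we have $f_q(\rho,x)=q(x)+\rho\operatorname{sign}(\nu(x))$, so $\partial f_q=\mathbb 1(x=x_0)$. Almost everywhere outside $\mathcal B$, we have $\partial f_q=\partial y_q$. Put

$$D=\|\mathbb 1_{\mathcal B}\,\partial f_q\|_*=\mu(x_0)|\nu(x_0)|^{p-1}.$$

Then (14) reads

$$\|\mathbb 1_{\mathcal B}\,\partial y_q\|_*+\|\mathbb 1_{\mathcal B^c}\,\partial y_q\|_*\le\gamma_pD+\gamma_p\|\mathbb 1_{\mathcal B^c}\,\partial y_q\|_*,$$

and therefore $\|\mathbb 1_{\mathcal B}\,\partial y_q\|_*\le\gamma_pD$. Differentiating (13) and using (12) gives

$$\partial J_0=\sum_x\mu(x)\operatorname{sign}(\nu(x))\int_0^{|\nu(x)|}\big(\partial y_q(\rho,x)-\mathbb 1(x=x_0)\big)(p-1)\rho^{p-2}\,d\rho.$$

The indicator contributes $-\operatorname{sign}(\nu(x_0))D$. The other terms contribute at most $\gamma_pD$ in absolute value. □

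*Proof of Theorem 1.* By (11), $\nu(x)$ has the sign of $\delta_q(x)$, and

$$\frac{|\delta_q(x)|}{1+\lambda}\le|\nu(x)|\le\frac{|\delta_q(x)|}{1-\lambda}.$$

By Lemma 3, $-\partial J_0/\partial q(x)$ therefore equals $\mu(x)\psi(\delta_q(x))$ times a factor between $(1-\lambda)/(1+\lambda)^{p-1}$ and $(1+\lambda)/(1-\lambda)^{p-1}$. The ratio of these endpoints is $\kappa^p=K$. Hence

$$J=\frac{(1+\lambda)^{p-1}}{1-\lambda}\,J_0$$

satisfies (7). Lemma 2 and the identity $1+\lambda=2\kappa/(\kappa+1)$ give (8). □

**Corollary 1 (Q-Learning with Function Approximation).** *Let $K>K^*$, let $q_\theta$ be any continuously differentiable approximator, and let $F(\theta)=J(q_\theta)$.*

*(a) Suppose $q_\theta\ne q^*$. Draw $x$ with probability proportional to $\mu(x)w_{q_\theta}(x)|\delta_\theta(x)|^{p-2}$, and draw one reward $R$ and successor $s'$. The mean of the ordinary Q-learning increment*

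$$\big(R+\gamma\max_{a'}q_\theta(s',a')-q_\theta(x)\big)\nabla q_\theta(x)$$

*is a positive multiple of $-\nabla F(\theta)$.*

*(b) Every solution of $\dot\theta=-\nabla F(\theta)$ satisfies $\|q_{\theta(t)}-q^*\|_p\le\kappa^{1/p}\|q_{\theta(0)}-q^*\|_p$ for $t\ge0$.*

*(c) Every minimizer $\bar\theta$ of $F$ is a fixed point of this mean update, and $\|q_{\bar\theta}-q^*\|_p\le\kappa^{1/p}\inf_\theta\|q_\theta-q^*\|_p$.*

*Proof.* By (7) and the chain rule, $-\nabla F(\theta)=g_w(\theta)$ for $w=w_{q_\theta}$. The mean in (a) is this vector divided by the normalizing constant of the distribution. By (8), $F(\theta')\le F(\theta)$ implies $\|q_{\theta'}-q^*\|_p\le\kappa^{1/p}\|q_\theta-q^*\|_p$. This gives (b) and (c). □

The factor in (b) and (c) can be made arbitrarily close to one. Any fixed $\kappa>(1+\gamma)/(1-\gamma)$ is admissible for all large $p$. Both bounds then hold in the maximum norm with the factor $(\kappa/\min_x\mu(x))^{1/p}$, which tends to one as $p$ grows.

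## 4 DIVERGENCE BELOW THE THRESHOLD

We now show that a smaller weight range rules out stability as well as a gradient representation. In our example, increasing the parameter sends a wave of changing values backward along a chain. Most of this movement agrees with the Bellman errors, so the update keeps increasing the parameter, and the wave grows.

**Theorem 2 (Sharpness).** *Let $\gamma\in(0,1)$, $C\ge2$, $p\ge2$, and $1\le K<K^*$. There exist*

- *a deterministic two-action MDP with zero rewards,*
- *a stationary behavior distribution $\mu$ with coverage constant $C$, and*
- *a smooth one-parameter approximator with $q_0=q^*$ and $\|q_\theta-q^*\|_\infty\ge|\theta|$,*

*such that, for some $a>0$ and $\bar\theta>0$,*

$$g\ge a\,\theta^p\qquad\text{for all }\theta\ge\bar\theta\text{ and all }g\in G(\theta). \tag{15}$$

*Consequently, if $\theta_0\ge\bar\theta$, $\alpha_t\ge0$, and $\sum_t\alpha_t=\infty$, then the iteration $\theta_{t+1}=\theta_t+\alpha_tg_t$ diverges for every choice of $g_t\in G(\theta_t)$. On this MDP, no continuously differentiable function satisfies (7) with weights in $[1,K]$.*

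*Proof.* The states are $0,\dots,L$, with $L$ chosen below. The action *go* leads from $k$ to $k+1$ for $k<L$, and from $L$ to $0$. The action *reset* leads to $0$. The behavior policy chooses *go* with probability $1/C$. Its stationary state distribution is $d(k)=C^{-k}/Z$, where $Z=\sum_{k=0}^LC^{-k}$. Since $C\ge2$, both actions have probability at least $1/C$, so (4) holds.

Choose a smooth function $f$ with $f(u+\frac12)=-f(u)$ that increases from $-1$ to $1$ on $[0,\frac18]$ and equals $1$ on $[\frac18,\frac12]$. Fix an irrational $\omega\in(\frac18,\frac38)$, and define

$$q_\theta(k,\text{go})=\theta\,C^{k/p}f(\theta+k\omega),\qquad q_\theta(k,\text{reset})=-\theta\,C^{k/p}.$$

Then $q_0=0=q^*$ and $\|q_\theta\|_\infty\ge|\theta|$. For $\theta\ge0$, the action *go* is greedy in every state. Writing $u=\theta+k\omega$, we obtain for $k<L$

$$\delta_\theta(k,\text{go})=\theta\,C^{k/p}\big(\gamma_pf(u+\omega)-f(u)\big),\qquad \nabla q_\theta(k,\text{go})=C^{k/p}\big(\theta f'(u)+f(u)\big).$$

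In (1), the powers $C^{k(p-1)/p}$ and $C^{k/p}$ cancel the factor $C^{-k}$ in $d(k)$. At the last state, $|\delta_\theta(L,\text{go})|\le2\theta C^{L/p}$. The *reset* pairs contribute $O(\theta^{p-1})$, since their gradients are constant. Thus, for fixed $L$ and $\theta\to\infty$,

$$\min G(\theta)\ge\frac{\theta^p}{CZ}\left[\sum_{k=0}^{L-1}H(\theta+k\omega)-K\,2^{p-1}\max|f'|\right]-O(\theta^{p-1}), \tag{16}$$

where $H(u)=\chi\big(\psi(\gamma_pf(u+\omega)-f(u))\,f'(u)\big)$.

The function $H$ is continuous, has period $\frac12$, and vanishes on $[\frac18,\frac12]$. On $[0,\frac18]$, we have $f(u+\omega)=1$ and $f'(u)\ge0$. Substituting $z=f(u)$ gives

$$\int_0^1H(u)\,du=2\int_{-1}^1\chi\big(\psi(\gamma_p-z)\big)\,dz.$$

If $\gamma_p\ge1$, the last integrand is positive for $z<1$. If $\gamma_p<1$, the right-hand side equals

$$\frac2p\Big[(1+\gamma_p)^p-K(1-\gamma_p)^p\Big],$$

which is positive because $K<K^*$.

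By Weyl's equidistribution theorem, $\frac1L\sum_{k<L}H(\theta+k\omega)$ converges to $\int_0^1H$ uniformly in $\theta$. Choose $L$ so that the bracket in (16) is at least one for all $\theta$. Then (15) holds with $a=1/(2CZ)$ and a large enough $\bar\theta$, and divergence follows.

Finally, suppose that some $J$ satisfies (7). Since the rewards are zero, its gradient is $O(\|q\|_\infty^{p-1})$, so $|J(q_\theta)|=O(\theta^p)$. But (15) gives $\frac{d}{d\theta}J(q_\theta)\le-a\theta^p$ for all large $\theta$. Integrating yields a contradiction. □

Momentum does not prevent this divergence. Starting from zero, an exponential average of the updates in (15) stays nonnegative and is eventually bounded away from zero.

## 5 FINITE-SAMPLE GUARANTEES WITHOUT A MODEL

The weights in Theorem 1 depend on the whole MDP. Their existence, however, implies an inequality whose right-hand side involves only Bellman errors and gradients. Since $-\nabla F(\theta)\in G(\theta)$,

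$$\nabla F(\theta)^\top m\le-\Gamma(\theta,m)\qquad\text{for every direction }m. \tag{17}$$

By (6), the minimum that defines $\Gamma$ is attained by giving weight $K$ to the pairs whose updates oppose $m$, and weight one to the rest. This choice can be made one sample at a time.

**The rule.** Start from $\theta_0$ and $m_0=0$. At step $t$, draw $x_t\sim\mu$ independently of the past, and form an estimate $\xi_t$ of $\psi(\delta_{\theta_t}(x_t))$. Then set

$$Z_t=\xi_t\nabla q_{\theta_t}(x_t),\qquad w_t=\begin{cases}K&\text{if }Z_t^\top m_t<0,\\1&\text{otherwise,}\end{cases}$$

$$\theta_{t+1}=\theta_t+\alpha_tm_t,\qquad m_{t+1}=(1-\alpha_t)m_t+\alpha_tw_tZ_t. \tag{18}$$

The rule stores one extra vector and does not differentiate the target. Choosing $p$ and $K$ requires only $\gamma$ and an upper bound on $C$.

We make two assumptions.

**(A1)** The approximator is twice continuously differentiable. For each $V$, its first and second derivatives are bounded on $\{\theta:\|q_\theta\|_\infty\le V\}$.

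**(A2)** Given the past and $x_t$, the estimate $\xi_t$ has mean $\psi(\delta_{\theta_t}(x_t))$ and variance at most $\sigma_t^2\,\phi(\|q_{\theta_t}\|_\infty)$. Here the $\sigma_t\in[0,1]$ are deterministic, and $\phi$ is a fixed nondecreasing function.

Linear approximators satisfy (A1), as does the approximator of Theorem 2. If transitions and rewards are deterministic, one transition gives (A2) with $\sigma_t=0$. In a stochastic MDP with finite reward variance and even $p$, we can multiply $p-1$ independent TD errors sampled at $x_t$. Averaging $n_t$ such products gives $\sigma_t^2=1/n_t$.

We measure closeness to a fixed point by

$$\operatorname{gap}(\theta)=\min_{g\in G(\theta)}\|g\|.$$

This vanishes exactly when $\theta$ is a fixed point of (1) for some weights in $[1,K]$.

**Theorem 3 (Finite-sample bound).** *Let $K^*\le K<\infty$, and assume (A1) and (A2). For every $\theta_0$ and all $\varepsilon,\eta>0$, there are problem-dependent constants $A_0,A>0$ with the following property. If the step sizes are deterministic and nonnegative, with $\sum_t\alpha_t^2\le A_0$, then with probability at least $1-\eta$, for all $n$,*

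$$\|q_{\theta_n}-q^*\|_p^p\le\kappa\,\|q_{\theta_0}-q^*\|_p^p+\varepsilon, \tag{19}$$

$$\sum_{t<n}\alpha_t\big(\|m_t\|^2+\operatorname{gap}(\theta_t)^2\big)\le A\Big(1+\sum_{t<n}\alpha_t\sigma_t^2\Big). \tag{20}$$

Appendix B contains the proof, which tracks the energy $F(\theta)+\frac12\|m\|^2$. On average, the samples add kinetic energy at a rate of at most $\Gamma(\theta,m)$. By (17), $F$ decreases at least that fast. The decay of the momentum then makes the total decrease, up to terms controlled by $\sum_t\alpha_t^2$.

For $n$ steps of size $\sqrt{A_0/n}$ and $\sigma_t=\sigma$, the bound (20) gives $\min_{t<n}\operatorname{gap}(\theta_t)^2=O(n^{-1/2}+\sigma^2)$. Noise in $\xi_t$ thus leaves a residual term in the gap bound, but not in the stability bound (19). The next result, also proved in Appendix B, converts a small gap into an error bound.

**Corollary 2 (Accuracy).** *(a) For all $\theta,\Delta\in\mathbb R^d$,*

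$$\|\delta_\theta\|_p^p\le K\,\|\delta_\theta-\nabla q_\theta^\top\Delta\|_p^p+p\,\|\Delta\|\operatorname{gap}(\theta). \tag{21}$$

*(b) In Theorem 3, suppose also that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t\sigma_t^2<\infty$. Suppose that the equation $\nabla q_\theta^\top\Delta=\delta_\theta$ has solutions $\Delta$ that are uniformly bounded on each set $\{\theta:\|q_\theta\|_\infty\le V\}$. Then $q_{\theta_t}\to q^*$ with probability at least $1-\eta$.*

By (a), the Bellman error at a point of zero gap is at most $\kappa$ times its $\ell_p$ distance from the tangent space at that point. The condition in (b) holds for linear classes closed under $T$. It also holds when the Jacobian has rank $|\mathcal X|$ and its nonzero singular values are bounded away from zero. No bound on the condition number in terms of the MDP is needed.

## 6 RELATED WORKS

Our starting point is the descent theorem of Sharifnassab & Sutton (2026) for tabular prediction. Frommer & Szyld (2023) prove a related weighted $\ell_1$ inequality for relaxation methods. We borrow the principle that a coordinate's own absolute residual outweighs its effect on the other residuals, and the idea of a statewise trust region. Lemma 3 applies that principle to an enlarged nonlinear problem. Integrating over radii and rescaling the radius are standard devices of real interpolation between $L^1$ and $L^\infty$ (Bergh & Löfström 1976), which Tartar (1972) developed for nonlinear maps. Here they yield a gradient identity in addition to a norm bound.

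The closest gradient representation is due to Ollivier (2018). It allows any smooth approximator and needs no reweighting, but it covers only on-policy prediction in reversible chains. Brandfonbrener & Bruna (2020) treat nonreversible chains for homogeneous or well-conditioned approximators, and they list off-policy learning and Q-learning as future work. Theorem 1 covers these settings without such restrictions, at the price of the weights in (1). Theorem 2 builds on the spiral example of Tsitsiklis & Van Roy (1997). It defeats all weights in a range at once and identifies the largest range that can be defeated.

Other work stabilizes bootstrapping through the data distribution. Kolter (2011) and Sutton et al. (2016) do so for linear prediction, and van der Laan & Kallus (2025) for fitted policy evaluation. Melo et al. (2008) give a condition on the behavior policy under which linear Q-learning converges. Kumar et al. (2020) reweight Q-learning samples by estimates of target error. The correspondence between power priorities and power losses is due to Fujimoto et al. (2020). Coverage constants in $L_p$ bounds for approximate value iteration appear in Munos (2007).

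Another approach changes the direction of each sample's update. Examples are residual gradients (Baird 1995; Lee & Yang 2026), nonlinear gradient TD (Maei et al. 2009), and saddle-point methods (Dai et al. 2018). These methods obtain descent or stationarity guarantees by differentiating through the successor's value. Each sample in (1) and (18) keeps the semi-gradient direction.

The energy in Section 5 is the usual one for the heavy-ball method of Polyak (1964). Sign comparisons between gradient and momentum also appear in cautious optimizers (Liang et al. 2024). Those methods are given an objective and can evaluate its gradient. The rule (18) has access to neither.

## 7 DISCUSSION

We asked how much reweighting makes off-policy Q-learning stable with a general smooth approximator. For power priorities with $p\ge2$ and coverage $C\ge2$, the worst-case answer is $K^*$. Above it, the mean update can be made a gradient of a fixed objective. At or above it, a model-free rule is stable under the conditions of Theorem 3. Below it, there is a problem on which every weighting diverges.

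The required range is large. Taking $p=2\ln C/\ln(1/\gamma)$, when this is at least two, gives $\gamma_p=\sqrt\gamma$ and $K^*\le(4/(1-\gamma))^p$. Conversely, every choice of $p$ has

$$K^*\ge\left(\frac{1+\gamma}{1-\gamma}\right)^{\ln C/\ln(1/\gamma)}.$$

We therefore do not propose the worst-case weights as a practical setting for long horizons. Theorem 2 shows that any guarantee with a smaller range must use more information about the MDP or the approximator. Since $K^*>1$, it also shows that power priorities alone do not ensure stability.

Our analysis is limited to finite discounted MDPs and a fixed data distribution. The sampled guarantees assume independent draws. In stochastic MDPs, our estimator uses several successors of the same pair when $p>2$, and our bound on the gap vanishes only as the noise in the estimate does. It remains open whether one transition per step suffices in that case, and which natural classes of MDPs admit a weight range polynomial in the horizon.

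## AI USE STATEMENT

The results, proofs, and text of this paper were produced by an AI system. The proofs have not been machine-checked or independently reviewed.

## APPENDIX

## A DIFFERENTIABILITY OF THE OBJECTIVE

This appendix justifies the differentiation in Lemma 3. Fix a bounded open set $\mathcal N\subset\mathbb R^{\mathcal X}$. By Lemma 1(ii), there is $R>0$ such that $f_q(\rho)=y_q(\rho)=f^*(\rho)$ for all $q\in\mathcal N$ and $\rho\ge R$. At these radii, both curves are independent of $q$, and the integrand of (13) vanishes.

Fix $\rho>0$, and choose $j$ with $\ell^j\rho\ge R$. The vector $f_q(\rho)$ is obtained from $f^*(\ell^j\rho)$ by $j$ applications of a smooth backup followed by clipping. A median is nonexpansive in the maximum norm of its three arguments. Induction over these $j$ steps therefore gives, for $q,q'\in\mathcal N$,

$$\|f_q(\rho)-f_{q'}(\rho)\|_\infty\le\|q-q'\|_\infty,\qquad \|y_q(\rho)-y_{q'}(\rho)\|_\infty\le\gamma\|q-q'\|_\infty.$$

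In particular, $I_{\rho,x}(q)=(|y_q(\rho,x)-q(x)|-\rho)_+$ is $2$-Lipschitz in $q$.

Call $\rho>0$ *regular for $q$* if $\ell^i\rho\ne|\nu_q(x)|$ for all integers $i\ge0$ and all $x$. All but countably many radii are regular, and $\ell\rho$ is regular whenever $\rho$ is. At a regular radius, (12) shows that none of the finitely many clipping operations above is evaluated at a corner. Hence $f_q(\rho)$, $y_q(\rho)$, and $I_{\rho,x}(q)$ are continuously differentiable in a neighborhood of $q$.

The difference quotients of $I_{\rho,x}$ are bounded by two, and the weight $(p-1)\rho^{p-2}$ is integrable on $[0,R]$. By dominated convergence, the partial derivatives of $J_0$ exist and are given by differentiating under the integral.

Now let $q_n\to q$. Almost every radius is regular for $q$ and for all the $q_n$. At such a radius, $\nabla I_{\rho,x}(q_n)\to\nabla I_{\rho,x}(q)$. A second use of dominated convergence shows that the partial derivatives of $J_0$ are continuous.

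## B PROOFS OF THE FINITE-SAMPLE RESULTS

We first put (17) in a form that also holds at $K=K^*$. We then bound the energy. Finally, we show that the momentum tracks the set $G(\theta_t)$.

### B.1 THE DESCENT INEQUALITY

**Lemma 4.** *Let $K^*\le K<\infty$. There is a continuous function $J$ satisfying (8) such that, for every approximator, $F(\theta)=J(q_\theta)$ obeys*

$$F(\theta+u)-F(\theta)\le-\int_0^1\Gamma(\theta+zu,\,u)\,dz\qquad\text{for all }\theta,u. \tag{B.1}$$

*Proof.* For $K>K^*$, integrate (17) along the segment. For $K=K^*$, take $K_j\downarrow K$, and let $J_j$ be the corresponding objectives. They vanish at $q^*$, and by (7) their gradients are uniformly bounded on bounded sets. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The constants in (8) and the right-hand side of (B.1) are continuous in $K$, so the limit satisfies both inequalities. □

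### B.2 PROOF OF THEOREM 3

**Localization.** Take $F$ from Lemma 4, and let $\mathcal F_t$ be the history before $x_t$ is drawn. Define

$$E_t=F(\theta_t)+\tfrac12\|m_t\|^2,\qquad \varepsilon'=\min\{1,c\varepsilon\},\qquad \tau=\inf\{t:E_t>E_0+\varepsilon'\}.$$

For $t<\tau$, we have $\|m_t\|\le\bar m$, where $\bar m=\sqrt{2(E_0+1)}$. By (8) and $\mu>0$, we also have $\|q_{\theta_t}\|_\infty\le V$ for a constant $V$.

Let $B$ bound the gradients $\|\nabla q_\theta(x)\|$ on $\Theta=\{\theta:\|q_\theta\|_\infty\le V+1\}$. Take $A_0\le1$ so small that $\sqrt{A_0}\,B\bar m<1$. For $t<\tau$, the segment from $\theta_t$ to $\theta_{t+1}$ then lies in $\Theta$, since the values would have to move by one before it could leave.

The operator $T$ is Lipschitz, and $\psi$ is Lipschitz on bounded sets. By (A1), there is therefore a constant $\Lambda$ such that every $g_w$ is $\Lambda$-Lipschitz along all these segments. Below, $M$ denotes a sufficiently large constant that does not depend on the step sizes.

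**The energy.** Let $Y_t=w_tZ_t$, $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$, and $N_t=Y_t-\bar Y_t$. By (A2), $\mathbb E[\|Y_t\|^2\mid\mathcal F_t]\le M$ for $t<\tau$. The choice of $w_t$ gives $Y_t^\top m_t=\chi(Z_t^\top m_t)$. Since $\chi$ is concave, Jensen's inequality conditional on $x_t$, followed by (6), gives

$$\bar Y_t^\top m_t\le\Gamma(\theta_t,m_t). \tag{B.2}$$

For $t<\tau$, Lemma 4 and (18) give

$$F(\theta_{t+1})\le F(\theta_t)-\alpha_t\Gamma(\theta_t,m_t)+\Lambda\alpha_t^2\|m_t\|^2,$$

$$\tfrac12\|m_{t+1}\|^2=\tfrac12\|m_t\|^2+\alpha_t(Y_t-m_t)^\top m_t+\tfrac12\alpha_t^2\|Y_t-m_t\|^2.$$

Adding these and using (B.2), we obtain

$$E_{t+1}\le E_t-\alpha_t\|m_t\|^2+\alpha_tN_t^\top m_t+\alpha_t^2W_t, \tag{B.3}$$

where $W_t=\Lambda\|m_t\|^2+\frac12\|Y_t-m_t\|^2\ge0$.

Let $S_n$ be the sum of the last two terms of (B.3) over $t<\min\{n,\tau\}$. Its first part is a martingale with second moment at most $MA_0$. Its second part is nondecreasing, with mean at most $MA_0$. Hence $S_n$ converges almost surely. The martingale maximal inequality and Markov's inequality give

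$$\Pr\Big(\sup_nS_n>\varepsilon'\Big)\le\frac{4MA_0}{\varepsilon'^2}+\frac{2MA_0}{\varepsilon'}.$$

Choose $A_0$ so that this is at most $\eta/2$. On the complementary event, summing (B.3) gives

$$E_n+\sum_{t<n}\alpha_t\|m_t\|^2\le E_0+\varepsilon'\qquad\text{for all finite }n\le\tau. \tag{B.4}$$

This forces $\tau=\infty$. Since $m_0=0$, combining (B.4) with (8) proves (19).

**The gap.** We separate the noise from the momentum. Let $z_0=0$ and

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_tN_t\,\mathbb 1(t<\tau).$$

Then $\mathbb E\|z_{t+1}\|^2\le(1-\alpha_t)\mathbb E\|z_t\|^2+M\alpha_t^2$. Summing gives $\mathbb E\sum_t\alpha_t\|z_t\|^2\le MA_0$. After decreasing $A_0$ if necessary, we have $\sum_t\alpha_t\|z_t\|^2\le1$ with probability at least $1-\eta/2$. We work on the intersection of this event with the previous one.

The weights $\bar w(x)=\mathbb E[w_t\mid\mathcal F_t,\,x_t=x]$ lie in $[1,K]$. By (A2),

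$$\|\bar Y_t-g_{\bar w}(\theta_t)\|\le KB\;\mathbb E\big[\,|\xi_t-\psi(\delta_{\theta_t}(x_t))|\;\big|\;\mathcal F_t\big]\le M\sigma_t.$$

Let $D_t$ be the distance from $m_t-z_t$ to $G(\theta_t)$. We have

$$m_{t+1}-z_{t+1}=(1-\alpha_t)(m_t-z_t)+\alpha_t\bar Y_t.$$

The distance to the convex set $G(\theta_t)$ is a convex function. Moreover, each point of $G(\theta_t)$ is within $\Lambda\alpha_t\|m_t\|$ of $G(\theta_{t+1})$. Therefore

$$D_{t+1}\le(1-\alpha_t)D_t+\alpha_t\big(M\sigma_t+\Lambda\|m_t\|\big).$$

Squaring, applying Jensen's inequality, and summing gives

$$\sum_{t<n}\alpha_tD_t^2\le\operatorname{gap}(\theta_0)^2+\sum_{t<n}\alpha_t\big(M\sigma_t+\Lambda\|m_t\|\big)^2.$$

Finally, $\operatorname{gap}(\theta_t)\le\|m_t\|+\|z_t\|+D_t$. Together with (B.4), these bounds prove (20). □

### B.3 PROOF OF COROLLARY 2

(a) Convexity of $|\cdot|^p$ gives $p\,\psi(z)u\ge|z|^p-|z-u|^p$ for all real $z$ and $u$. Hence, for every $w\in[1,K]$,

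$$p\,w\,\psi(z)\,u\ge|z|^p-K|z-u|^p.$$

Take $z=\delta_\theta(x)$ and $u=\nabla q_\theta(x)^\top\Delta$, and use weights $w$ that attain $\operatorname{gap}(\theta)$. After averaging under $\mu$, the left-hand side becomes $p\,g_w(\theta)^\top\Delta$, which is at most $p\|\Delta\|\operatorname{gap}(\theta)$. This proves (21).

(b) We work on the event constructed in Appendix B.2. By (B.3), the sequence $E_n-S_n$ is nonincreasing. Since $S_n$ converges almost surely and $E_n\ge0$, the energy $E_n$ converges.

By (20) and the step-size conditions, there is a subsequence along which $m_t\to0$ and $\operatorname{gap}(\theta_t)\to0$. The values $q_{\theta_t}$ are bounded, so (21), applied with the assumed solutions $\Delta$, gives $\delta_{\theta_t}\to0$ along this subsequence. By (5) and (8), the energy tends to zero along it. Hence $E_n\to0$ along the whole sequence, and (8) gives $q_{\theta_n}\to q^*$. □
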